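\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{formallower}{Theorem~\ref{thm:lower}}
\newtheorem*{formalupper}{Theorem~\ref{thm:upper}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\eps}{\varepsilon}

\title{One Bit per Arm, or Start Over:\\ The Tight Space--Adaptivity Trade-off in Stochastic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

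\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, how many batches a $K$-armed stochastic bandit algorithm with $W$ bits of memory needs in order to reach regret $\widetilde O(\sqrt{KT})$. Huang, Lyu, Zhu and Huang proved a lower bound of $\Omega(K/W)$ and left a polylogarithmic gap open. For $T\ge K^{1+\Omega(1)}$, $\log T=o(K)$ and $C\log T\le W\le(1-\eps)K$, we show that the answer is
\[
\Theta\Bigl(\frac KW(\log\log T)^2\Bigr).
\]
The lower bound allows adaptive grids. The matching algorithm has a static grid and regret $O(\sqrt{KT})$, with no logarithmic factor. Since $K+O(\log T)$ bits permit $O(\log\log T)$ batches, the batch complexity has a sharp threshold at one bit per arm. We also obtain the tight trade-off for larger regret targets, up to order $K^{1/3}T^{2/3}$.

The proof shows that the learner must separate good arms from bad ones in each of $\Omega(\log\log T)$ disjoint time intervals. We guess its memory at a few checkpoints in one interval and replay the stretches between them in parallel. A direct product theorem then shows that the interval must contain $\Omega((K/W)\log\log T)$ batches.
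\end{abstract}

\section{Introduction}

In a stochastic bandit problem with $K$ arms and horizon $T$, a learner pulls an arm $A_t$ in each round and receives a reward in $[0,1]$ with unknown mean $\mu_{A_t}$. It is judged by the expectation of
\[
\Reg_T:=\sum_{t=1}^T(\mu^\star-\mu_{A_t}),\qquad \mu^\star:=\max_i\mu_i .
\]
The best worst-case guarantee is of order $\sqrt{KT}$~\cite{LS20}. We ask what it takes to reach this rate under two simultaneous restrictions.

\paragraph{Space constraint.}
Only $W$ bits survive from one round to the next. The clock, a random seed, and computation inside a round are free.

\paragraph{Adaptivity constraint.}
The rounds are grouped into at most $B$ batches, and all pulls of a batch are chosen when it starts. The grid of batch boundaries is \emph{static} if it is set in advance, and \emph{adaptive} if each batch length may depend on earlier batches.

\medskip
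Near-minimax regret $\widetilde O(\sqrt{KT})$ is possible with $O(\log T)$ bits if adaptivity is free~\cite{LPSY18,AKP22}, and with $O(\log\log T)$ batches if memory is free~\cite{PRCS16,GHRZ19}. Huang, Lyu, Zhu and Huang~\cite{HLZH26} introduced the joint problem and proved that near-minimax regret requires $B=\Omega(K/W)$. Their algorithm uses $O(\frac{K\log T}{W}(\log\log T)^2)$ batches, and they asked for the gap to be narrowed. A construction of Lyu and Huang~\cite{LH26}, developed for Lipschitz bandits, saves the factor $\log T$.

Both algorithms make about $\log\log T$ passes over the arms, and each pass repeats the elimination steps of the earlier ones. This is where the factor $(\log\log T)^2$ comes from. The known lower bounds give only $\Omega(K/W+\log\log T)$, so neither factor of $\log\log T$ was known to multiply $K/W$. We prove that both do. In the two informal statements, $\eps>0$ is fixed, $T\ge K^{1+\Omega(1)}$, and $\log T=o(K)$.

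\begin{theorem}[Informal]\label{thm:lower}
If $\log T\le W\le(1-\eps)K$, then every $W$-bit algorithm with regret $\widetilde O(\sqrt{KT})$ needs
\[
B=\Omega\Bigl(\frac KW(\log\log T)^2\Bigr)
\]
batches, whether its grid is static or adaptive.
\end{theorem}

The two factors have different causes. The learner cannot finish with one group of arms before it starts on the next, because the best arm may be in the group that waits. It therefore returns to almost all good arms $\Omega(\log\log T)$ times. With less than one bit per arm, it cannot remember between visits which arms were good. Finding this out again at low regret takes $\Omega(\log\log T)$ batches for each group.

\begin{theorem}[Informal]\label{thm:upper}
For every $W\ge C\log T$, some static-grid algorithm with $W$ bits and $O((1+K/W)(\log\log T)^2)$ batches has regret $O(\sqrt{KT})$. With $K+C\log T$ bits, $O(\log\log T)$ batches suffice for regret $\widetilde O(\sqrt{KT})$.
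\end{theorem}

Sections~\ref{sec:lower} and~\ref{sec:upper} contain the formal statements.

\paragraph{Our contributions.}
\begin{itemize}
\item \textbf{A tight lower bound.} For a regret target $\Lambda\sqrt{KT}$, put $L=\log_2\frac{\log(T/K)}{\log\Lambda}$. In the memory range of Theorem~\ref{thm:lower} we prove $B=\Omega(KL^2/W)$. The horizon condition is $T\gtrsim\Lambda^6K$, as in~\cite{HLZH26}.
\item \textbf{A threshold at one bit per arm.} Near-minimax regret takes $\Theta((\log\log T)^2)$ batches with $0.99K$ bits and $\Theta(\log\log T)$ batches with $1.01K$ bits. In particular, the product $BW$ does not determine what is achievable, even up to constants and even when $B\gg\log\log T$.
\item \textbf{A matching algorithm without logarithmic loss.} We refine the algorithms of~\cite{HLZH26,LH26} so that $O((1+K/W)L^2)$ batches suffice even when $\Lambda$ is a constant.
\end{itemize}

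\begin{remark}
An adaptive grid can store information in the clock~\cite{LH26}. For this reason our general lower bound has $W+\log_2T$ in the denominator. For $W<\log T$ we also prove $\Omega(KL/W)$ under adaptive grids and the full $\Omega(KL^2/W)$ under static grids. We do not claim tightness in that range.
\end{remark}

\subsection{Technical Overview}

\paragraph{A prior with many gap scales.}
In the prior of~\cite{HLZH26}, half of the arms have mean $1/2$ and half have mean $0$. Low regret forces the pull counts to reveal $\Omega(K)$ bits about which arms are which. Under that prior, however, a forgotten label can be relearned cheaply in a single batch. We spread the bad arms over $J=\Theta(L)$ gap scales, so that relearning is slow.

\paragraph{Many epochs.}
We mark $J$ disjoint time intervals, called epochs, whose lengths grow rapidly. By the end of an epoch, a typical good arm must have been sampled enough to exclude its being slightly better than all the others. The earlier epochs are too short to supply these samples. Thus the pull counts of \emph{each} epoch separate almost all good arms from almost all bad arms.

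\paragraph{Few stages cannot separate the arms.}
Consider a procedure with unlimited memory and $m\ll J$ adaptive stages. To sample an arm heavily, it must jump over most of the $J$ sample-size scales. At each such jump it cannot tell a good arm from a bad arm of that scale. So it treats one arm correctly with probability barely above $1/2$. By a direct product argument, it treats almost all arms correctly with probability about $2^{-K}$.

\paragraph{From checkpoints to batches.}
Suppose that an epoch meets only $km$ batches. Guess the time and the memory before every $m$-th batch. Given these $k$ checkpoints, the $k$ stretches can be run side by side in $m$ stages. There are about $2^{k(W+\log_2T)}$ guesses, and each succeeds with probability about $2^{-K}$. Hence $k(W+\log_2T)$ must be nearly $K$. Taking $m$ to be a small multiple of $J$ and adding over the epochs gives the theorem.

\paragraph{Upper bound intuition.}
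The logarithms in earlier regret bounds come from requiring all estimates to be accurate at once. We instead bound the expected gap of each scheduled pull. Screening then has to protect only one arm, and a knockout tournament finds the next incumbent without losing a factor $\log K$.

\paragraph{Organization.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the model. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the two theorems. Section~\ref{sec:conclusion} lists what remains open.

\section{Related Work}\label{sec:related}

\paragraph{Limited adaptivity.}
The $\log\log T$ batch complexity under unlimited memory is due to Perchet et al.~\cite{PRCS16} for two arms and Gao et al.~\cite{GHRZ19} for $K$ arms. Our scales follow their minimax grid. The observation that skipping a scale is expensive also underlies their lower bounds. Our tournament uses the idea of median elimination~\cite{EMM02} and of its faster variants~\cite{AAAK17,AW20}: as candidates become fewer, each can receive more samples.

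\paragraph{Space-bounded learning.}
Finite-memory bandits were studied by Cover~\cite{Cov68}, and Liau et al.~\cite{LPSY18} obtained strong regret bounds with a constant number of words. In streaming bandits, a learner that stores few arms needs about $\log\log T$ passes for near-minimax regret~\cite{AKP22,HYZ24}. Our epochs play a role similar to those passes. In our model, however, every arm is always available and memory is counted in bits.

\paragraph{Direct products and time--space trade-offs.}
Cutting a computation into pieces and taking a union bound over starting states is the method of Borodin and Cook~\cite{BC82}. Klauck, \v{S}palek and de Wolf~\cite{KSW07} combine it with strong direct product theorems. Guessing checkpoints in order to handle the pieces in parallel goes back to Nepomnja\v{s}\v{c}i\u{\i}~\cite{Nep70}. Our product lemma adapts the inductive arguments for decision trees in~\cite{NRS99,Sha03,Dru12}, and we prove the version we need.

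\paragraph{Our setting.}
The closest work is~\cite{HLZH26}. We take from it the model, the use of thresholded pull counts to classify arms, and the one-arm perturbation that pays only for a prefix of the rewards. Lyu and Huang~\cite{LH26} extend that approach to Lipschitz bandits and find the minimax regret up to logarithmic factors. Their lower bound imposes one condition on $B$ and a separate one on $BW$. Ours shows that the costs of limited depth and limited memory multiply. From their algorithms we borrow indicator bits for the active arms, a reference arm that is fixed during a pass, and two sweeps within one batch.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $\log$ for the natural logarithm, and $h_2$ for binary entropy in bits. Rewards are independent given the instance. Arm $i$ has gap $\Delta(i)=\mu^\star-\mu_i$, and $N_i(t)$ counts its pulls in rounds $1,\dots,t$. For a regret target $\Lambda\sqrt{KT}$ with $\Lambda\ge2$, set
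\[
H:=\frac TK,\qquad L:=\log_2\frac{\log H}{\log\Lambda},\qquad\text{so that}\qquad H=\Lambda^{2^L}.
\]
If $T\ge K^{1+\Omega(1)}$ and $\Lambda\le(\log T)^{O(1)}$, then $L=(1+o(1))\log_2\log T$.

\subsection{Space-bounded and batched bandits}
We use the model of~\cite{HLZH26}. An algorithm has a seed $U$, independent of the instance and the rewards, and a state $M_t$ in a set of size at most $2^W$. The state $M_0$ is fixed. Starting from $t_0=0$, batch $b$ is governed by measurable maps
\[
t_b=\psi_b(t_{b-1},M_{t_{b-1}},U),\qquad
A_t=\rho_{b,t}(t_{b-1},M_{t_{b-1}},U),\qquad
M_t=\phi_t(M_{t-1},U,A_t,R_t)
\]
for $t_{b-1}<t\le t_b$, where $R_t$ is the reward. The boundaries increase strictly and reach $T$ after at most $B$ batches. For all later indices we put $t_b=T$. The grid is static if the boundaries depend on $U$ alone.

\subsection{A prefix change of measure}
The next lemma is a total-variation form of the localized change of measure in~\cite{HLZH26}. Appendix~\ref{app:prefix} gives the proof.

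\begin{lemma}[Prefix comparison]\label{lem:prefix}
Run any batched procedure on two Bernoulli instances that differ only at arm $i$, where the means are $1/2$ and $1/2\pm\gamma$. Let $n\ge0$, and let $E$ be either of the following events:
\begin{enumerate}
\item[(a)] $N_i(t)\le n$, for a fixed $t$;
\item[(b)] some batch takes the pull count of arm $i$ from at most $n$ to more than $n'$, for a fixed $n'$.
\end{enumerate}
Then the two probabilities of $E$ differ by at most $\gamma\sqrt{2n}$.
\end{lemma}

\section{Lower Bounds on Batch Complexity below One Bit per Arm}\label{sec:lower}

\begin{formallower}[Formal]
For every $\eps\in(0,1)$ there are constants $c_\eps,C_\eps>0$ with the following property. Let $K\ge12/\eps$, $W\ge1$, $\Lambda\ge2$ and $T\ge C_\eps\Lambda^6K$. Suppose that an adaptive-grid algorithm with $W$ bits and at most $B$ batches satisfies
\begin{equation}\label{eq:regret}
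\E_\nu[\Reg_T]\le\Lambda\sqrt{KT}\qquad\text{for every Bernoulli instance }\nu .
\end{equation}
\begin{enumerate}
\item[(i)] If $W+2\log_2T\le(1-\eps)K$, then
\[
B\ge c_\eps\max\Bigl\{\frac{KL^2}{W+\log_2T},\ \frac{KL}{W}\Bigr\}.
\]
\item[(ii)] If the grid is static and $W\le(1-\eps)K$, then $B\ge c_\eps KL^2/W$.
\item[(iii)] For every $W$, we have $(B-1)W\ge(1-\eps)K$ and $B\ge c_\eps L$.
\end{enumerate}
\end{formallower}

The regret and horizon assumptions of~\cite[Theorem~1]{HLZH26} correspond to $\Lambda=C\log T\log K$. Part~(iii) recovers that theorem with leading constant $1-\eps$. Parts~(i) and~(ii) improve its order of growth.

\paragraph{Standing notation for this section.}
Choose $\eta\in(0,1/4)$, depending only on $\eps$, so small that
\begin{equation}\label{eq:eta}
(1-\eta)\log_2\frac1{1/2+\eta}-h_2(\eta)\ge1-\frac\eps4 .
\end{equation}
Put
\[
\delta:=\eta/16,\qquad \kappa:=4\delta^{-5/2},\qquad C_\eps:=\kappa^6,\qquad \alpha:=\kappa\Lambda\sqrt H .
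\]
The right side of~\eqref{eq:regret} then equals $K\alpha/\kappa$. Define real thresholds by
\[
n_0:=1,\qquad n_j:=\alpha\sqrt{n_{j-1}}=(\alpha^2)^{1-2^{-j}} .
\]
They increase to $\alpha^2>H$. Let $J$ be the largest integer with $n_{2J}\le H$. The horizon assumption says that $n_2=\alpha^{3/2}\le H$, so $J\ge1$. Since $n_{2J+2}>H$ and $\Lambda\ge2$,
\[
4^{J+1}>\frac{\log\alpha^2}{\log(\alpha^2/H)}\ge\frac{\log H}{2\log(\kappa\Lambda)}\ge\frac{2^L}{2+2\log_2\kappa}.
\]
Taking logarithms and using $J\ge1$, we get
\begin{equation}\label{eq:JL}
J\ge\frac{L}{4+\log_2(2+2\log_2\kappa)} .
\end{equation}
The first half of the thresholds will define the gaps, and the second half will define the epochs.

\begin{definition}[Multiscale prior and epochs]\label{def:prior}
Arm $K$ has law $\Ber(1/2)$. The arms $i\in[K-1]$ receive independent \emph{types} $\theta_i\in\{0,\dots,J\}$ with law
\[
\pi(0)=\tfrac12,\qquad \pi(j)=\tfrac1{2J}\quad(j\in[J]).
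\]
An arm of type $0$ is \emph{good} and has law $\Ber(1/2)$. An arm of type $j\ge1$ is \emph{bad} and has law $\Ber(1/2-\gamma_j)$, where $\gamma_j:=\eta/(2\sqrt{n_{j-1}})$.

A pull count $x$ \emph{fits} type $0$ if $x>n_J$. It fits type $j\ge1$ if $x\le n_j$.

Let $s_0:=0$ and $s_e:=\lfloor Kn_{J+e}\rfloor$ for $e\in[J]$. \emph{Epoch} $e$ consists of the rounds in $(s_{e-1},s_e]$.
\end{definition}

We have $s_J\le T$, and the epochs are nonempty because $n_j\ge\kappa n_{j-1}$ for $j\le2J$. Unless indicated otherwise, probabilities in this section include the draw of the types.

\paragraph{Proof roadmap.}
\begin{enumerate}
\item[(A)] \textbf{Separation in every epoch (Section~\ref{sec:epoch}).} Low regret forces the pull counts of each epoch to fit almost all arms.
\item[(B)] \textbf{A direct product bound (Section~\ref{sec:product}).} With about $\eta J$ adaptive stages, such counts are produced with probability at most $2^{-(1-\eps/4)(K-1)}$.
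\item[(C)] \textbf{From checkpoints to batches (Section~\ref{sec:replay}).} If an epoch has few batches, then one of a small number of such procedures reproduces it.
\end{enumerate}

\subsection{Separation in Every Epoch}\label{sec:epoch}

Call an arm $i\in[K-1]$ \emph{exceptional in epoch $e$} if
\[
\theta_i=0\ \text{ and }\ N_i(s_e)-N_i(s_{e-1})\le n_J,
\qquad\text{or}\qquad
\theta_i\ge1\ \text{ and }\ N_i(T)>n_{\theta_i}.
\]
If $i$ is not exceptional, then its pull count over \emph{any} time interval containing epoch $e$ fits its type. Let $Z_e$ be the number of exceptional arms.

\begin{lemma}[Few exceptional arms]\label{lem:epoch}
Under~\eqref{eq:regret}, $\P\bigl(Z_e\le\eta(K-1)\bigr)\ge1/2$ for every $e\in[J]$.
\end{lemma}

\begin{proof}
\emph{Bad arms.} The best mean is always $1/2$. An exceptional arm of type $j\ge1$ therefore contributes regret at least $\gamma_jn_j=\eta\alpha/2$. The expected number of such arms is at most
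\[
\frac{K\alpha/\kappa}{\eta\alpha/2}=\frac{2K}{\eta\kappa}\le\delta K .
\]

\emph{Good arms.} Let $h:=n_{J+e-1}$ and $n:=2h/\delta$. Then $n_J\le h\le H$ and $s_{e-1}\le Kh$. Hence at most $\delta K$ arms have $N_i(s_{e-1})>h/\delta$. Every other exceptional good arm satisfies
\[
N_i(s_e)\le h/\delta+n_J\le n .
\]
Fix the types and a good arm $i$, and let $E=\{N_i(s_e)\le n\}$. Consider the instance in which the mean of $i$ is raised to $1/2+\gamma$, where
\[
\gamma:=\frac{\delta}{\sqrt{2n}}=\frac{\delta^{3/2}}{2\sqrt h}\le\frac12 .
\]
Since $\alpha\ge(3/\delta)\sqrt h$ and $K\ge2$, we have $n+1\le3h/\delta\le K\alpha\sqrt h/2$. Also $s_e\ge K\alpha\sqrt h-1$. On $E$, the regret in the raised instance is therefore at least
\[
\gamma(s_e-n)\ge\gamma\,\frac{K\alpha\sqrt h}{2}=\frac{\delta^{3/2}K\alpha}{4}.
\]
By~\eqref{eq:regret}, $E$ has probability at most $4/(\kappa\delta^{3/2})=\delta$ in that instance. By Lemma~\ref{lem:prefix}(a), it has probability at most $2\delta$ in the original one.

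Adding the three contributions gives $\E Z_e\le4\delta K\le\eta(K-1)/2$. Markov's inequality finishes the proof.
\end{proof}

\subsection{A Direct Product Bound for Shallow Samplers}\label{sec:product}

An \emph{$m$-stage sampler} works as follows. In each of $m$ stages it requests between $0$ and $T$ fresh samples from each arm. The requests may depend on all earlier stages and on independent randomness. A sampler has no memory limit and no regret requirement. Its \emph{count} for an arm is the total number of samples it takes from that arm.

\begin{lemma}[One arm]\label{lem:one}
Let $1\le m\le1+\eta J$. Run an $m$-stage sampler on a single arm whose type has law $\pi$. Its count fits the type with probability at most $1/2+\eta$.
\end{lemma}

\begin{proof}
Let $0=x_0\le x_1\le\dots\le x_m$ be the cumulative counts. Write $\P_j$ for the law under type $j$, and put $p:=\P_0(x_m>n_J)$. For $j\in[J]$ define
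\[
E_j:=\{x_{r-1}\le n_{j-1}\text{ and }x_r>n_j\text{ for some }r\in[m]\}.
\]
Suppose that $x_m>n_J$ and that $E_j$ fails. Then the first $x_r$ above $n_{j-1}$ lies in $(n_{j-1},n_j]$, and $1\le r\le m-1$. These intervals are disjoint, so at most $m-1$ of the events $E_j$ fail when $x_m>n_J$. Thus
\[
\frac1J\sum_{j=1}^J\P_0(E_j)\ge p-\frac{m-1}{J}\ge p-\eta .
\]
Lemma~\ref{lem:prefix}(b) gives $\P_j(E_j)\ge\P_0(E_j)-\gamma_j\sqrt{2n_{j-1}}\ge\P_0(E_j)-\eta$. On $E_j$ the count does not fit type $j$. The probability of a fit is therefore at most
\[
\frac p2+\frac1{2J}\sum_{j=1}^J\bigl(1-\P_j(E_j)\bigr)\le\frac p2+\frac{1-p+2\eta}{2}=\frac12+\eta .\qedhere
\]
\end{proof}

A sampler may use the rewards of one arm to decide how to sample another. The next proof shows that this does not help.

\begin{lemma}[Direct product]\label{lem:product}
Let $1\le m\le1+\eta J$. For any $m$-stage sampler, the probability that its counts fit all but at most $\eta(K-1)$ of the arms in $[K-1]$ is at most $2^{-(1-\eps/4)(K-1)}$.
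\end{lemma}

\begin{proof}
Give each arm a stream of rewards that is read in order. For a binary string $y$ of length $|y|$, let $p_\theta(y)$ be the probability that the stream of a type-$\theta$ arm begins with $y$. Define
\[
V_m(y):=\sum_{\theta=0}^J\pi(\theta)\,p_\theta(y)\,\ind\{|y|\text{ fits }\theta\},
\qquad
V_{r-1}(y):=\max_{0\le d\le T}\ \sum_{z\in\{0,1\}^d}V_r(yz)\quad(r\in[m]).
\]
The one-arm sampler that always requests a maximizing number $d$ obtains a fit with probability $V_0(\varnothing)$. By Lemma~\ref{lem:one}, $V_0(\varnothing)\le1/2+\eta$.

Fix $I\subseteq[K-1]$. Condition on the sampler's randomness and on the types and streams of the arms outside $I$. The sampler becomes a deterministic tree of depth $m$. Each node is labeled by the strings $(y_i)_{i\in I}$ read so far. If the node requests $(d_i)_{i\in I}$, its children are all tuples $(y_iz_i)_{i\in I}$ with $z_i\in\{0,1\}^{d_i}$. Since every $V_r$ is nonnegative, a node at depth $r-1$ satisfies
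\[
\sum_{(z_i)_{i\in I}}\ \prod_{i\in I}V_r(y_iz_i)=\prod_{i\in I}\ \sum_{z\in\{0,1\}^{d_i}}V_r(y_iz)\le\prod_{i\in I}V_{r-1}(y_i).
\]
A leaf $(y_i)_{i\in I}$ is reached exactly when each stream $i\in I$ begins with $y_i$. The pairs (type, stream) are independent across arms. Applying the last inequality level by level gives
\[
\P(\text{the counts fit every }i\in I)=\sum_{\text{leaves}}\ \prod_{i\in I}V_m(y_i)\le V_0(\varnothing)^{|I|}\le(1/2+\eta)^{|I|}.
\]
The same bound holds after removing the conditioning. At most $2^{h_2(\eta)(K-1)}$ subsets of $[K-1]$ have size at least $(1-\eta)(K-1)$. A union bound over them and~\eqref{eq:eta} prove the lemma.
\end{proof}

\subsection{From Checkpoints to Batch Complexity}\label{sec:replay}

Let $B_e$ be the number of batches that meet epoch $e$. Given integers $k,m\ge1$, let $b$ be the largest index with $t_b\le s_{e-1}$, and put $\tau_w:=t_{b+(w-1)m}$ for $w\in[k]$. The \emph{checkpoint record} is
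\[
\Gamma_{e,k,m}:=\bigl(b,\ (\tau_1,M_{\tau_1}),\dots,(\tau_k,M_{\tau_k})\bigr).
\]

\begin{lemma}[Parallel replay]\label{lem:replay}
Assume~\eqref{eq:regret}. Let $e\in[J]$, $k\ge1$ and $1\le m\le1+\eta J$. Suppose that, for every fixed seed, $\Gamma_{e,k,m}$ takes at most $2^{(1-\eps/2)K}$ values as the rewards vary. Then $\P(B_e>km)\ge1/4$.
\end{lemma}

\begin{proof}
Generate the rewards from a table indexed by arm and \emph{time}. Given the types, the entries $X_{i,t}\sim\Ber(\mu_i)$ are independent, and $R_t=X_{A_t,t}$. Fix the seed.

\emph{One sampler for each record.} Let $g=(b,(\tau_w,z_w)_{w\in[k]})$ be a fixed possible value of the record, and put $\tau_{k+1}:=T$. The procedure $\mathcal S_g$ runs $k$ copies of the algorithm. Copy $w$ starts at the boundary with index $b+(w-1)m$, at time $\tau_w$, in state $z_w$. In each of $m$ stages, every copy plans its next batch, reads the corresponding table entries, and updates its state. Copy $w$ halts as soon as its clock reaches $\tau_{w+1}$, even in the middle of a batch.

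The requests in a stage are determined by $g$, the seed, and the rewards of earlier stages. The copies occupy disjoint time intervals, so no entry is read twice and at most $T$ entries are read in all. Given the types and the earlier stages, the requested entries are thus fresh independent samples. Hence $\mathcal S_g$ is an $m$-stage sampler. Let $F_g$ be the event that its counts fit all but at most $\eta(K-1)$ of the arms in $[K-1]$. Lemma~\ref{lem:product} gives
\[
\P(F_g)\le2^{-(1-\eps/4)(K-1)} .
\]
Here $g$ is a constant. We have not conditioned on its being the true record.

\emph{The true record.} If $\Gamma_{e,k,m}=g$, then on the same table $\mathcal S_g$ makes exactly the pulls that the algorithm makes during $(t_b,t_{b+km}]$. If also $B_e\le km$, this interval contains epoch $e$. The counts of $\mathcal S_g$ then fit every arm that is not exceptional. Therefore
\[
\{B_e\le km\}\cap\{Z_e\le\eta(K-1)\}\subseteq\bigcup_gF_g .
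\]
The union has probability at most
\[
2^{(1-\eps/2)K-(1-\eps/4)(K-1)}\le2^{1-\eps K/4}\le\tfrac14 .
\]
Average over the seed and compare with Lemma~\ref{lem:epoch}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Exactly $B_e-1$ batch boundaries lie strictly between $s_{e-1}$ and $s_e$. Hence $B\ge\sum_e(B_e-1)$ on every run. If Lemma~\ref{lem:replay} applies to all epochs with the same $k$ and $m$, taking expectations gives
\begin{equation}\label{eq:Jkm}
B\ge Jkm/4 .
\end{equation}
It remains to count records. In each case, \eqref{eq:JL} converts $J$ into $L$.

\emph{Part (i), first bound.} Take $m=\lceil\eta J\rceil$ and $k=\lceil\eps K/(2(W+\log_2T))\rceil$. The index $b$ and the time $\tau_1$ lie in $\{0,\dots,T-1\}$, and the other times lie in $[T]$. So there are at most $T(T2^W)^k$ records. The binary logarithm of this number is at most
\[
\frac{\eps K}{2}+W+2\log_2T\le\Bigl(1-\frac\eps2\Bigr)K .
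\]
Now~\eqref{eq:Jkm} gives $B\ge\eta\eps KJ^2/(8(W+\log_2T))$.

\emph{Part (i), second bound.} Take $m=1$ and $k=\lceil\eps K/(2W)\rceil$. Each checkpoint time after the first is determined by $b$, the seed, and the preceding checkpoint. So there are at most $T^22^{kW}\le2^{(1-\eps/2)K}$ records, and $B\ge\eps KJ/(8W)$.

\emph{Part (ii).} Take $m=\lceil\eta J\rceil$ and $k=\lceil\eps K/(2W)\rceil$. The seed determines $b$ and all checkpoint times. So there are at most $2^{kW}\le2^{(1-\eps/2)K}$ records, and $B\ge\eta\eps KJ^2/(8W)$.

\emph{Part (iii).} In the first epoch, $b=0$ and the first checkpoint is the fixed pair $(0,M_0)$. For $m=1$ and $k=B$ there are at most $2^{(B-1)W}$ records. The event $B_1>B$ is impossible, so Lemma~\ref{lem:replay} forces $(B-1)W>(1-\eps/2)K$. For $k=1$ and $m=\lceil\eta J\rceil$ there is only one record, and the lemma gives $B>\eta J$.
\end{proof}

\paragraph{Interpretation.}
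The argument of~\cite{HLZH26} charges for the memory at every boundary and collects $\Omega(K)$ bits once. The replay charges for only one boundary in every $\Theta(L)$, and it collects nearly $K$ bits in each of $\Theta(L)$ epochs. Only boundary states are counted, so the bound also holds if the working memory inside a batch is unlimited.

\section{Matching Upper Bounds under Space and Adaptivity Constraints}\label{sec:upper}

Our main algorithm keeps the structure of~\cite{HLZH26,LH26}: repeated passes in which blocks of arms are screened against an incumbent. The confidence levels, the tournament that selects the incumbent, and the analysis are different.

Two conventions apply throughout. First, rewards are rounded down to multiples of $1/T$. This changes each gap by at most $1/T$, so we analyze the rounded instance and add $1$ to the regret. Second, the schedule is cut off at round $T$. Gaps are nonnegative, so it is enough to bound the regret of the uncut schedule.

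\subsection{Algorithm Description}

Let $D$ be a power of two with $4\le D<\sqrt H$. Let $P\ge1$ be the least integer with $4^PD^{2^P}\ge\sqrt H$. Define radii, confidence levels, and sample sizes by
\begin{equation}\label{eq:schedule}
r_j:=\frac{4^{P-j}D^{2^{P-j}}}{\sqrt H},\qquad
\lambda_j:=2^{P-j}\log D,\qquad
\ell_j:=\lceil\lambda_j/r_j^2\rceil .
\end{equation}
Then $r_0\ge1>r_1>\dots>r_P=D/\sqrt H$ and $\ell_1\le\dots\le\ell_P$. For $j\in[P]$, direct substitution and $\ell_j\le2\lambda_j/r_j^2$ give
\begin{equation}\label{eq:ratios}
\frac{r_{j-1}}{r_j}=4e^{\lambda_j},\qquad
\frac{r_{j-1}}{r_j^2}=4^{1-(P-j)}\sqrt H,\qquad
\ell_jr_{j-1}\le8\cdot2^{-(P-j)}\sqrt H\log D .
\end{equation}

The schedule assigns pulls to \emph{positions} $i\in[K]$. At the start of a pass, position $i$ is occupied by arm $i$. If that arm fails a test, the incumbent occupies the position for the rest of the pass.

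Let $G$ be the least power of two with $G\ge\log_2K$. Note that $G\le\min\{K,2\log_2K\}$. Put $G_s:=\min\{G,D^{2^s-1}\}$, and let $q\ge0$ be the first index with $G_q=G$. Split $[K]$ into consecutive \emph{$s$-cells} of size $G_s$, the last possibly shorter. These partitions are nested, and the $0$-cells are singletons. In the same way, split $[K]$ into \emph{blocks} of size $S$, where $S$ is a multiple of $G$.

\begin{algorithm}[ht]
\caption{Blockwise screening with a knockout tournament}\label{alg:main}
\begin{algorithmic}[1]
\STATE $a_0\leftarrow1$. All ties below are broken by position.
\FOR{pass $j=1,\dots,P$}
  \STATE \textbf{Benchmark batch.} Pull $a_{j-1}$ for $\ell_j$ rounds, and let $\bar\mu$ be its empirical mean.
  \FOR{each block}
    \FOR{$k=1,\dots,j-1$}
      \STATE \textbf{Screening batch.} Pull the occupant of each position in the block $\ell_k$ times. If its empirical mean is below $\bar\mu-2r_k$, replace it by $a_{j-1}$.
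    \ENDFOR
    \FOR{$s=1,\dots,q$}
      \STATE \textbf{Knockout batch.} One position remains in each $(s-1)$-cell of the block. Pull its occupant $8^{s-1}\ell_j$ times. In each $s$-cell, keep only the position with the largest empirical mean.
    \ENDFOR
    \STATE \textbf{Scoring batch.} Pull the occupant of each remaining position $G\ell_j$ times. Keep the arm with the largest empirical mean over all scoring batches of this pass.
  \ENDFOR
  \STATE Let $a_j$ be the arm kept by the scoring batches.
\ENDFOR
\STATE In one last batch, pull $a_P$ for $T$ rounds.
\end{algorithmic}
\end{algorithm}

Every empirical mean in Algorithm~\ref{alg:main} uses only samples from its own batch.

\subsection{Algorithm Analysis}

\begin{formalupper}[Formal]
There is a universal constant $C$ with the following property. Let $K\ge2$, $T\ge K\log_2K$ and $C\le\Lambda\le\sqrt{T/K}$. A deterministic static-grid algorithm can guarantee $\E[\Reg_T]\le\Lambda\sqrt{KT}$ on all instances with rewards in $[0,1]$ using
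\begin{enumerate}
\item[(i)] $W$ bits and at most $C(1+K/W)L^2$ batches, for any $W\ge C\log T$;
\item[(ii)] $K+C\log T$ bits and at most $\lceil L\rceil+1$ batches, provided that $\Lambda\ge C\log T$.
\end{enumerate}
\end{formalupper}

Part~(ii) is standard batched elimination, implemented with the two sweeps of~\cite{LH26}. We include it to locate the threshold. For part~(i) we bound the resources, the loss in the tournament, and the expected gaps, in that order.

\begin{lemma}[Space and batches]\label{lem:resources}
Algorithm~\ref{alg:main} has a static grid. It uses $2S+O(\log T)$ bits and at most $1+P+\lceil K/S\rceil P(P+q)$ batches.
\end{lemma}

\begin{proof}
The number of positions served by each batch is known in advance. So the grid is static, and the clock determines all loop indices. Each block takes $j+q$ batches in pass $j$.

Each position of the current block needs two bits: whether its occupant was replaced, and whether it remains in the tournament. The other stored quantities are the incumbent, the benchmark sum, one running sum, and the identities and sums of the leaders of the current cell and the current pass. Every sum is a multiple of $1/T$ in $[0,T]$, so these take $O(\log T)$ bits.
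\end{proof}

Fix a pass $j$. For $1\le k\le j$, let $o_k(i)$ be the occupant of position $i$ after $k-1$ screening batches. Let $w_0(i):=o_j(i)$. For $s\in[q]$, let $w_s(i)$ be the arm that wins the $s$-cell containing $i$. Finally, let $w_{q+1}(i):=a_j$.

\begin{lemma}[Tournament loss]\label{lem:tournament}
For all $i\in[K]$ and $0\le s\le q+1$, we have $\E\Delta(w_s(i))\le\E\Delta(o_j(i))+2r_j$.
\end{lemma}

\begin{proof}
Suppose that at most $g$ given entrants each receive $n$ fresh samples, and let $w$ have the largest empirical mean. For any fixed entrant $v$,
\[
\mu_w\ge\hat\mu_v-\max_u(\hat\mu_u-\mu_u).
\]
Each error is centered and sub-Gaussian with variance proxy $1/(4n)$. Hence $\E\mu_w\ge\mu_v-\sqrt{\log g/(2n)}$.

We apply this conditionally on the entrants, with $v=w_{s-1}(i)$, and use $\ell_j\ge(\log D)/r_j^2$. For $s\le q$ we have $g\le D^{2^{s-1}}$ and $n=8^{s-1}\ell_j$, so the loss is at most $2^{1-s}r_j/\sqrt2$.

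The scoring samples affect no other decision in the pass. They are therefore independent samples given all the scoring entrants, even though the blocks are handled one after another. Here $g\le K$ and $n\ge\ell_j\log_2K$, so the loss is at most $r_j\sqrt{\log2/(2\log D)}\le r_j/2$. The total is at most $(\sqrt2+1/2)r_j\le2r_j$.
\end{proof}

\begin{lemma}[Expected gaps]\label{lem:gaps}
We have $\E\Delta(a_j)\le4r_j$ for $0\le j\le P$. In pass $j$, $\E\Delta(o_k(i))\le7r_{k-1}$ for all $i\in[K]$ and $k\in[j]$.
\end{lemma}

\begin{proof}
We prove the first claim by induction. It holds for $j=0$ because $r_0\ge1$. Let $i^\star$ be a best arm, and condition on the history before pass $j$. Arm $i^\star$ can fail test $k$ only if its empirical mean is below $\mu^\star-r_k$ or $\bar\mu>\mu_{a_{j-1}}+r_k$. By Hoeffding's inequality and $\ell_j\ge\ell_k$, each of these events has probability at most $e^{-2\lambda_k}$. Put $x=e^{-\lambda_j}\le1/4$. The probability that $i^\star$ is replaced is at most
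\[
2\sum_{k<j}e^{-2\lambda_k}\le2(x^4+x^8+\cdots)\le4x^4\le\frac x8=\frac{r_j}{2r_{j-1}} .
\]
The gap of $o_j(i^\star)$ is $\Delta(a_{j-1})$ if the arm is replaced and $0$ otherwise. Lemma~\ref{lem:tournament} now gives
\[
\E\Delta(a_j)\le\frac{r_j}{2r_{j-1}}\,\E\Delta(a_{j-1})+2r_j\le4r_j .
\]

The second claim is trivial for $k=1$. Let $k\ge2$, and let $\hat\mu$ be the empirical mean at position $i$ in test $k-1$. Either $o_k(i)=a_{j-1}$, or $o_k(i)=o_{k-1}(i)$ and $\hat\mu\ge\bar\mu-2r_{k-1}$. In both cases,
\[
\Delta(o_k(i))\le\Delta(a_{j-1})+2r_{k-1}+|\bar\mu-\mu_{a_{j-1}}|+|\hat\mu-\mu_{o_{k-1}(i)}| .
\]
Each absolute error has expectation at most $1/(2\sqrt{\ell_{k-1}})\le r_{k-1}/2$. Also $\E\Delta(a_{j-1})\le4r_{j-1}\le4r_{k-1}$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Part (i): regret.} Test $k$ is run in $P-k$ passes. Each time it makes $K\ell_k$ pulls of expected gap at most $7r_{k-1}$.

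In pass $j$, the number of benchmark, knockout and scoring pulls is at most
\[
\ell_j+\sum_{s=1}^q\Bigl\lceil\frac K{G_{s-1}}\Bigr\rceil8^{s-1}\ell_j+\Bigl\lceil\frac KG\Bigr\rceil G\ell_j
\le K\ell_j\Bigl(3+2\sum_{u\ge0}8^u4^{1-2^u}\Bigr)\le12K\ell_j .
\]
By Lemmas~\ref{lem:tournament} and~\ref{lem:gaps}, each of them has expected gap at most $7r_{j-1}+2r_j\le8r_{j-1}$. The last batch costs at most $4Tr_P$. Using~\eqref{eq:ratios} and $K\sqrt H=\sqrt{KT}$,
\begin{align*}
\E[\Reg_T]&\le\sum_{k=1}^P\bigl(7(P-k)+96\bigr)K\ell_kr_{k-1}+4Tr_P+1\\
&\le\Bigl(8\log D\sum_{u\ge0}(7u+96)2^{-u}+4D\Bigr)\sqrt{KT}+1\\
&=(1648\log D+4D)\sqrt{KT}+1\ \le\ 600D\sqrt{KT}.
\end{align*}

\emph{Part (i): parameters.} Let $D$ be the largest power of two not exceeding $\Lambda/600$. Then the regret is at most $\Lambda\sqrt{KT}$. If $\Lambda\ge1200^2$, then $D\ge\sqrt\Lambda$. Since $H=\Lambda^{2^L}\ge\log_2K$, it follows that $P\le\lceil L\rceil$ and $q\le\lceil L\rceil+2$.

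Let $S$ be the largest multiple of $G$ not exceeding $W/4$. For large $C$ we have $G\le W/4$, so $S\ge W/8$. Since $L\ge1$, Lemma~\ref{lem:resources} gives at most $W$ bits and $O((1+K/W)L^2)$ batches.

\emph{Part (ii).} Define $P$ and $r_j$ as in~\eqref{eq:schedule}, but with $D=\sqrt\Lambda$ and with $H/\log T$ in place of $H$. Here $D$ need not be a power of two. Then $1\le P\le\lceil L\rceil$. Put $\ell_j=\lceil2(\log T)/r_j^2\rceil$.

Store one bit per arm to mark the active arms, initially all of them. Batch $j\in[P]$ makes two sweeps over the positions, and each sweep gives each position $\ell_j$ pulls. An inactive position is filled by the first arm that was active when the batch began. The first sweep records only the largest empirical mean $\bar\mu$ of an active arm. The second sweep deactivates each arm whose fresh empirical mean is below $\bar\mu-2r_j$. The pulls of both sweeps are known at the start of the batch. The last batch plays the first active arm. If no arm is active, arm $1$ is used instead. This takes $K+O(\log T)$ bits and $P+1$ batches.

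At most $T$ empirical means are completed by round $T$. By Hoeffding's inequality, with probability at least $1-2T^{-3}$ each lies within its radius $r_j$ of the true mean. On that event a best arm stays active, and every arm that is active after batch $j$ has gap at most $4r_j$. The middle identity in~\eqref{eq:ratios}, with $H/\log T$ in place of $H$, gives
\[
\E[\Reg_T]\le\sum_{j=1}^P8K\ell_jr_{j-1}+4Tr_P+2\le(171+4D)\sqrt{KT\log T}+2\le50\sqrt{\Lambda KT\log T}.
\]
This is at most $\Lambda\sqrt{KT}$ when $\Lambda\ge2500\log T$.
\end{proof}

Combining the two theorems gives the batch complexity.

\begin{corollary}[Tight trade-off]\label{cor:tight}
Fix $\eps\in(0,1)$. Let $K\ge12/\eps$, $\Lambda\ge C$ and $T\ge K\max\{\log_2K,\,C_\eps\Lambda^6\}$. Let $B^\star$ be the least number of batches with which a $W$-bit algorithm guarantees regret $\Lambda\sqrt{KT}$. For both static and adaptive grids,
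\[
B^\star=
\begin{cases}
\Theta_\eps(KL^2/W)&\text{if }\ C\log T\le W\le(1-\eps)K-2\log_2T,\\[2pt]
\Theta_\eps(L)&\text{if }\ W\ge K+C\log T\ \text{ and }\ \Lambda\ge C\log T.
\end{cases}
\]
\end{corollary}

\begin{proof}
The first line follows from part~(i) of each theorem. The second follows from Theorem~\ref{thm:lower}(iii) and Theorem~\ref{thm:upper}(ii).
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Between logarithmic memory and $(1-\eps)K$ bits, minimax regret takes $\Theta((K/W)(\log\log T)^2)$ batches. This closes the gap left in~\cite{HLZH26} and shows that the cost of rebuilding the active set in every pass cannot be avoided. One bit per arm, plus a few registers, removes that cost for near-minimax regret.

We have not determined the leading constant, the behavior in the window $W=(1\pm o(1))K$, or the batch complexity for $W=o(\log T)$. It is also natural to ask whether parallel replay gives tight batch bounds for gap-dependent regret and for Lipschitz bandits.

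\appendix
\section{Deferred Proof of the Prefix Comparison}\label{app:prefix}

\begin{proof}[Proof of Lemma~\ref{lem:prefix}]
Give each arm an independent stream of rewards that is read in order. Let $\Xi$ consist of the procedure's randomness, the streams of all arms other than $i$, and the first $\lfloor n\rfloor$ rewards of arm $i$. From $\Xi$ we can simulate the procedure until it ends or asks for reward number $\lfloor n\rfloor+1$ of arm $i$.

Event (a) holds exactly when no such request is made by round $t$, so it is determined by $\Xi$. Every batch that starts with at most $n$ pulls of arm $i$ has been planned by the time the simulation stops. Its plan fixes the count at its end. So event (b) is also determined by $\Xi$.

For a single reward,
\[
\mathrm{KL}\bigl(\Ber(\tfrac12\pm\gamma)\,\|\,\Ber(\tfrac12)\bigr)\le\chi^2\bigl(\Ber(\tfrac12\pm\gamma)\,\|\,\Ber(\tfrac12)\bigr)=4\gamma^2 .
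\]
The two laws of $\Xi$ therefore have relative entropy at most $4n\gamma^2$. By Pinsker's inequality, their total variation distance is at most $\gamma\sqrt{2n}$.
\end{proof}

\begin{thebibliography}{AAAK17}

\bibitem[AAAK17]{AAAK17}
A.~Agarwal, S.~Agarwal, S.~Assadi, and S.~Khanna.
Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons.
In \emph{COLT}, 2017.

\bibitem[AKP22]{AKP22}
A.~Agarwal, S.~Khanna, and P.~Patil.
A sharp memory-regret trade-off for multi-pass streaming bandits.
In \emph{COLT}, 2022.

\bibitem[AW20]{AW20}
S.~Assadi and C.~Wang.
Exploration with limited memory: Streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits.
In \emph{STOC}, 2020.

\bibitem[BC82]{BC82}
A.~Borodin and S.~Cook.
A time-space tradeoff for sorting on a general sequential model of computation.
\emph{SIAM Journal on Computing}, 11(2), 1982.

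\bibitem[Cov68]{Cov68}
T.~M. Cover.
A note on the two-armed bandit problem with finite memory.
\emph{Information and Control}, 12(5), 1968.

\bibitem[Dru12]{Dru12}
A.~Drucker.
Improved direct product theorems for randomized query complexity.
\emph{Computational Complexity}, 21(2), 2012.

\bibitem[EMM02]{EMM02}
E.~Even-Dar, S.~Mannor, and Y.~Mansour.
PAC bounds for multi-armed bandit and Markov decision processes.
In \emph{COLT}, 2002.

\bibitem[GHRZ19]{GHRZ19}
Z.~Gao, Y.~Han, Z.~Ren, and Z.~Zhou.
Batched multi-armed bandits problem.
In \emph{NeurIPS}, 2019.

\bibitem[HLZH26]{HLZH26}
R.~Huang, Z.~Lyu, X.~Zhu, and Z.~Huang.
Few batches or little memory, but not both: Simultaneous space and adaptivity constraints in stochastic bandits.
arXiv:2603.13742, 2026.

\bibitem[HYZ24]{HYZ24}
Y.~He, Z.~Ye, and C.~Zhang.
Understanding memory-regret trade-off for streaming stochastic multi-armed bandits.
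arXiv:2405.19752, 2024.

\bibitem[K\v{S}W07]{KSW07}
H.~Klauck, R.~\v{S}palek, and R.~de~Wolf.
Quantum and classical strong direct product theorems and optimal time-space tradeoffs.
\emph{SIAM Journal on Computing}, 36(5), 2007.

\bibitem[LH26]{LH26}
Z.~Lyu and Z.~Huang.
Memory--batch trade-offs in Lipschitz bandits.
arXiv:2608.07922, 2026.

\bibitem[LPSY18]{LPSY18}
D.~Liau, E.~Price, Z.~Song, and G.~Yang.
Stochastic multi-armed bandits in constant space.
In \emph{AISTATS}, 2018.

\bibitem[LS20]{LS20}
T.~Lattimore and C.~Szepesv\'ari.
\emph{Bandit Algorithms}.
Cambridge University Press, 2020.

\bibitem[Nep70]{Nep70}
V.~A. Nepomnja\v{s}\v{c}i\u{\i}.
Rudimentary predicates and Turing calculations.
\emph{Soviet Mathematics Doklady}, 11, 1970.

\bibitem[NRS99]{NRS99}
N.~Nisan, S.~Rudich, and M.~Saks.
Products and help bits in decision trees.
\emph{SIAM Journal on Computing}, 28(3), 1999.

\bibitem[PRCS16]{PRCS16}
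V.~Perchet, P.~Rigollet, S.~Chassang, and E.~Snowberg.
Batched bandit problems.
\emph{The Annals of Statistics}, 44(2), 2016.

\bibitem[Sha03]{Sha03}
R.~Shaltiel.
Towards proving strong direct product theorems.
\emph{Computational Complexity}, 12(1--2), 2003.

\end{thebibliography}

\end{document}
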